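\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\gradM}{\nabla_{\!\cM}J_0}

\title{\bfseries Vanishing Exploration Creates Loss-of-Plasticity Manifolds\\ in Hyperbolic Systems with Finitely Many Start States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian policies have been observed to lose plasticity when their standard deviation $\sigma$ collapses. Existing bounds relate $\sigma$ to gradient norms and sharpness, but do not say what the policy becomes unable to learn. We answer this question exactly for a class of chaotic control problems. The dynamics are deterministic with additive control and $M$ start states. The closed loop satisfies a uniform cone condition: one actuated direction expands faster than the discount decays, and the others contract. The policy mean is any smooth network compatible with this condition.

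Where a rank condition holds, the parameter space splits into manifolds of codimension $M$ that do not depend on the reward. For almost every reward, policy gradient flow converges as $\sigma\to0$, on bounded intervals of training time, to the gradient flow of the noiseless return \emph{restricted to the manifold on which it starts}. So does PPO with exact expectations and plain gradient steps at a learning rate proportional to $\sigma^2$. Each start state thus removes exactly one direction of learning. We also bound the drift off the manifold at positive $\sigma$, show that the constraint is absent when expansion is slower than discounting, and solve a one-parameter example in which the loss is permanent and a reset of $\sigma$ repairs it.
\end{abstract}

\section{INTRODUCTION}

Networks trained by reinforcement learning often become worse at learning new tasks, which is known as Loss of Plasticity (LoP)~\cite{dohare}. For Proximal Policy Optimization (PPO)~\cite{ppo} with Gaussian policies, Grieco et al.~\cite{grieco} trace much of this effect to the standard deviation $\sigma$. They prove lower bounds on sampled gradients and Hessians that grow as $\sigma\to0$. In their experiments, a learning rate proportional to $\sigma^2$ keeps the return from collapsing without restoring adaptation, and a reset of $\sigma$ speeds up adaptation to a perturbed task. Han and Yang~\cite{han} similarly link policy collapse to the noise of the gradient estimator. These results leave a basic question open. Can a small $\sigma$ destroy plasticity when gradients are exact and steps are safe, and if so, what is lost?

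Joudaki et al.~\cite{joudaki} suggest what an answer should look like. They define \emph{LoP manifolds} as submanifolds of parameter space that gradient flow cannot leave, and construct ones that persist when the objective changes. Their manifolds arise from saturated or cloned units, so they consist of special parameters and do not involve exploration.

A separate line of work studies chaos in policy optimization. Pathwise gradients can explode~\cite{parmas}, and the noiseless return can be non-differentiable when trajectories separate faster than the discount decays~\cite{fractal,harder}. The return then resembles the Weierstrass-type graphs of hyperbolic dynamics~\cite{kmy}. Wang, Herbert and Gao~\cite{mollify} view Gaussian exploration as a smoothing of this landscape, and note that a nowhere differentiable function of one variable has dense local maxima. These works describe the landscape. To our knowledge, the limit of the learning dynamics on it has not been identified.

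Our proofs use several classical ideas. Cones and shadowing are standard in hyperbolic dynamics~\cite{kh}. Differentiation along shadowing trajectories is used in sensitivity analysis~\cite{lss}, and integration by parts along the unstable direction underlies linear response theory~\cite{ruelle}. Our genericity argument follows the covering method of~\cite{syc}. The pinning of gradient flows by small oscillations is known from models of wiggly energies~\cite{acj,menon}.

\paragraph{Contributions} We study deterministic systems with additive control, $M$ start states, and a uniformly hyperbolic closed loop with one actuated unstable direction. We assume that this direction expands faster than the discount decays. Our results are:
\begin{itemize}[leftmargin=*]
\item An exact small-noise limit. Through every parameter satisfying a rank condition passes a reward-independent manifold of codimension $M$. For almost every reward, exact policy gradient flow and an idealized PPO converge on bounded time intervals to gradient flow on this manifold (Theorem~\ref{thm:main}).
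\item For almost every reward, a bound at positive $\sigma$ on how far any sequence of steps of size $O(\sigma)$ drifts from the manifold, in terms of its length and the value it gives up (Theorem~\ref{thm:confine}). We also show that the true gradient diverges only in the directions in which the policy cannot move (Theorem~\ref{thm:grad}).
\item A one-parameter example in which monotone training at fixed small $\sigma$ is trapped forever, while resetting and annealing $\sigma$ is nearly optimal (Theorem~\ref{thm:reset}).
\end{itemize}

\section{BACKGROUND}

\paragraph{Markov Decision Processes} The state space $\cS$ is a torus, the quotient of $\R^d$ by a lattice. We follow trajectories in $\R^d$ and regard functions on $\cS$ as periodic. The dynamics and the policy are
\[
s_{t+1}=f(s_t)+Ba_t,\qquad a_t=\mu_\phi(s_t)+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I_n)\ \text{i.i.d.}
\]
Here $f$ is a lift of a $C^2$ map of $\cS$, $B\in\R^{d\times n}$, and $\mu$ is jointly $C^2$ on $\cS\times\R^p$. Training takes place in a bounded, open, convex set $\Phi\subset\R^p$. The start state is one of $M$ distinct states $s^1,\dots,s^M$, drawn with probabilities $w_m>0$. For $\gamma\in(0,1)$ and $\sigma\ge0$ let
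\[
V_\sigma(s,\phi)=\E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad J_\sigma(\phi)=\sum_mw_mV_\sigma(s^m,\phi).
\]
Gradients $\nabla$ are taken in $\phi$. The noiseless closed loop is $F_\phi=f+B\mu_\phi$, and $s^m_t(\phi)=F_\phi^t(s^m)$.

\paragraph{Hyperbolicity} Write $s=(x,y)\in\R\times\R^{d-1}$ and $|s|=\max(|x|,\|y\|)$, where $\|\cdot\|$ is Euclidean. Let $\ex=(1,0)$ and $\cC=\{(x,y):\|y\|\le x\}$. Let $\Gamma$ be the supremum of the operator norm $|\partial_sF_\phi|$ over $\cS\times\Phi$. We use two assumptions.
\begin{enumerate}[label=(H\arabic*)]
\item There are $\Lambda>1/\gamma$ and $\nu<1$ such that, for all $s$ and $\phi\in\Phi$, the blocks of $A=\partial_sF_\phi(s)$ satisfy
\[
A^{xx}-\|A^{xy}\|\ge\Lambda,\qquad \|A^{yx}\|+\|A^{yy}\|\le\nu .
\]
\item The first column $b$ of $B$ is a nonzero vector of $\cC$.
\end{enumerate}
For instance, they hold for $s_{t+1}=2s_t+a_t$ on the circle, with $\gamma=0.99$ and any smooth networks of Lipschitz constant at most $0.98$. They also hold for Arnold's cat map in its eigenbasis, actuated along the unstable direction, with $\gamma\ge1/2$ and $|B\partial_s\mu_\phi|\le1/2$. Under (H1) we have $\Gamma\ge\Lambda$, and we set
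\[
\alpha=\frac{\log(1/\gamma)}{\log\Gamma}\in(0,1),\qquad \kappa=\frac{\log\Lambda}{\log(1/\gamma)}>1,\qquad \beta=\alpha(\kappa-1)>0 .
\]

\paragraph{Tasks} A \emph{task} is a $C^2$ reward $r$ on $\cS\times\R^n$ that is bounded together with its first two derivatives. Fix any task $r_0$. Let $(\psi_i)$ be the real Fourier basis of $\cS$, and fix any $\epsilon_i>0$ with $\sum_i\epsilon_i\|\psi_i\|_{C^2}<\infty$. A statement holds for \emph{almost every task} if, for all such choices, it holds almost surely for
\[
r(s,a)=r_0(s,a)+g(s),\qquad g=\sum_i\epsilon_i\chi_i\psi_i,\qquad \chi_i\sim\mathcal N(0,1)\ \text{i.i.d.}
\]
The perturbation may be arbitrarily small. The exceptional set below is the same for all initial parameters and all algorithms.

\paragraph{Proximal Policy Optimization} Let $\pi_\phi$ be the policy density at a fixed $\sigma>0$. Let $\Adv$ be its advantage function and $\rho=\pi_{\phi'}/\pi_\phi$. The expected gradient of the clipped objective is
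\[
g_{\rm clip}(\phi';\phi)=(1-\gamma)^{-1}\,\E\big[\mathbf 1_{\mathcal U}\,\rho\,\Adv\,\nabla\log\pi_{\phi'}\big].
\]
The expectation is over the discounted state-action distribution of $\pi_\phi$. The event $\mathcal U$ is that the sample is not clipped, and it contains $\{|\rho-1|<\varepsilon\}$, where $\varepsilon\in(0,1)$. \emph{Exact PPO} repeats the following iteration: set $\phi_{old}=\phi$, then take $K$ steps $\phi\leftarrow\phi+\eta\,g_{\rm clip}(\phi;\phi_{old})$. We use the scaling $\eta=\eta_0\sigma^2$ of~\cite{grieco}, with any fixed $\eta_0>0$ and $K$.

\paragraph{Training runs} We write $\tau$ for training time and fix a constant $C_0$. A \emph{run with accuracy $\delta$} is an absolutely continuous pair $(\phi(\tau),\sigma(\tau))$ with $\sigma>0$ such that, almost everywhere until $\phi$ leaves $\Phi$,
\begin{equation}\label{eq:run}
\|\dot\phi-\nabla J_\sigma(\phi)\|\le\delta\big(1+\|\nabla J_\sigma(\phi)\|\big),\qquad |\dot\sigma|\le C_0\sigma .
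\end{equation}
Exact gradient flow is a run with $\delta=0$. For suitable $C_0$ this includes learning $\log\sigma$ by gradient ascent, with or without an entropy bonus. Under (H1), exact PPO is a run with $\delta=O(\sigma^\alpha)$ when it is interpolated linearly and each step takes time $\eta$ (Lemma~\ref{lem:ppo}).

Constants $c,C>0$ may depend on the system, the policy class, the task and the fixed hyperparameters. They never depend on $\sigma$ or $t$.

\section{THEORETICAL ANALYSIS}

We first define the manifolds and state the limit theorem. We then present the two estimates on which it rests.

\subsection{The manifolds}

Call two policies equivalent if their noiseless trajectories in $\R^d$ stay at bounded distance forever. The class of $\phi_0$ is
\[
\cM(\phi_0)=\Big\{\phi\in\Phi:\ \sup_t|s^m_t(\phi)-s^m_t(\phi_0)|<\infty\ \text{ for all }m\Big\}.
\]
This definition does not mention the reward.

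\begin{prop}\label{prop:leaves}
Assume (H1). There are continuous maps $N_1,\dots,N_M\colon\Phi\to\R^p$ such that $\partial_\phi s^m_t(\phi)\,v$ is bounded in $t$ if and only if $\langle N_m(\phi),v\rangle=0$. Let
\[
\Omega=\{\phi\in\Phi:\ N_1(\phi),\dots,N_M(\phi)\text{ are linearly independent}\},
\]
and let $P(\phi)$ be the orthogonal projection onto $\{N_1(\phi),\dots,N_M(\phi)\}^\perp$. For $\phi_0\in\Omega$:
\begin{enumerate}[label=(\roman*)]
\item $\cM(\phi_0)\cap\Omega$ is a $C^{1,1}$ manifold of codimension $M$, with tangent projection $P$.
\item Every $\phi\in\cM(\phi_0)$ satisfies $\sup_{t,m}|s^m_t(\phi)-s^m_t(\phi_0)|\le C\|\mu_\phi-\mu_{\phi_0}\|_\infty$.
\item For every task, the restriction of $J_0$ to each of these manifolds has a gradient $\gradM$. This vector field is continuous on $\Omega$ and Lipschitz on compact subsets of each manifold.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:shadow}. The rank condition $\phi\in\Omega$ says that the network can influence the $M$ trajectories separately. For $M=1$ it holds everywhere if the network has an output bias. For general $M$ it holds if no trajectory returns to a start state and the network is expressive enough (Lemma~\ref{lem:rank}).

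\subsection{The limit of the learning dynamics}

\begin{thm}\label{thm:main}
Assume (H1) and (H2). For almost every task the following holds. Let $\phi_0\in\Omega$, and let $T<\infty$ be such that the solution of
\begin{equation}\label{eq:limit}
\dot{\bar\phi}=\gradM(\bar\phi),\qquad\bar\phi(0)=\phi_0,
\end{equation}
on the manifold $\cM(\phi_0)\cap\Omega$ exists on $[0,T]$. Let $(\phi^k,\sigma^k)$ be runs on $[0,T]$ with accuracies $\delta_k\to0$, such that $\phi^k(0)\to\phi_0$ and $\sigma^k(0)\to0$. Then
\[
\sup_{\tau\le T}\|\phi^k(\tau)-\bar\phi(\tau)\|\to0 .
\]
In particular, this holds for exact gradient flow and for exact PPO.
\end{thm}

\paragraph{Proof sketch.} The return is bounded, so $\int\|\nabla J_\sigma\|^2d\tau$ is bounded uniformly in $\sigma$. By Theorem~\ref{thm:grad}, the value of each single start state then has bounded variation along the run. The estimate behind Theorem~\ref{thm:confine} shows that this forces every limit path to stay in $\cM(\phi_0)$. Theorem~\ref{thm:grad} also identifies the tangential velocity. The full argument is in Appendix~\ref{app:main}.

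\medskip
The manifolds do not depend on the task, so Theorem~\ref{thm:main} can be applied to one task after another.

\begin{cor}\label{cor:tasks}
Assume (H1) and (H2), and let $\phi_0\in\Omega$. Train as in Theorem~\ref{thm:main} on finitely many non-exceptional tasks in turn, each for a fixed time. As long as the successive flows~\eqref{eq:limit} exist in $\Omega$, the limit of the whole training history lies in $\cM(\phi_0)$. If $M=p$, the limit is constant.
\end{cor}

\subsection{Confinement at positive $\sigma$}

For $\phi\in\Phi$ there is a unique number $\Delta_m(\phi)$ such that the trajectory of $F_\phi$ from $s^m+\Delta_m(\phi)\ex$ stays at bounded distance from $s^m_t(\phi_0)$ (Lemma~\ref{lem:shadow}). These \emph{offsets} all vanish exactly on $\cM(\phi_0)$. Near $\phi_0\in\Omega$, the quantity $\max_m|\Delta_m|$ is comparable to the distance from $\cM(\phi_0)$.

\begin{thm}\label{thm:confine}
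Assume (H1) and fix $C_1>0$. For almost every task there is $C$ with the following property. Let $0<\sigma\le1$, and let $\phi_0,\dots,\phi_k\in\Phi$ be any sequence with steps of length at most $C_1\sigma$. Put
\[
L=\sum_j\|\phi_{j+1}-\phi_j\|,\quad R=\max_j\|\phi_j-\phi_0\|,\quad D_m=\sum_j\big[V_\sigma(s^m,\phi_j)-V_\sigma(s^m,\phi_{j+1})\big]^+ .
\]
Then for every $m$,
\begin{equation}\label{eq:confine}
|\Delta_m(\phi_k)|\le C\sigma^\beta(\sigma^\alpha+L+D_m)\qquad\text{and}\qquad|\Delta_m(\phi_k)|\le C(\sigma^\alpha+R+D_m)^\kappa .
\end{equation}
\end{thm}

\paragraph{Proof sketch.} For almost every task, moving the state at time $t$ by a fixed distance along the unstable direction has a cost of order $\gamma^t$. The cost is paid either in path length or in lost value. An offset $\Delta$ moves that state by at least $\Lambda^t|\Delta|-C$, and $\gamma\Lambda>1$. Exploration can hide the cost only when $\gamma^t\lesssim\sigma^\alpha$. The full argument is in Appendix~\ref{app:confine}.

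\medskip
For $M=1$, any method that never lowers the return has $D_1=0$, and the second bound then holds however long it runs. Momentum and weight regularization do not avoid the first bound.

\begin{cor}\label{cor:adam}
Assume (H1) and $M=1$. In exact PPO, replace the gradient steps by bias-corrected Adam~\cite{adam}, with $0\le\beta_1<\sqrt{\beta_2}<1$ and learning rate $\eta_0\sigma^2$. Allow each gradient a uniformly bounded additive term, such as the gradient of an $L^2$ penalty on $\phi$. For almost every task and $0<\sigma\le1$, while the iterates remain in $\Phi$,
\[
|\Delta_1(\phi_k)|\le C\sigma^\beta(\sigma^\alpha+L).
\]
\end{cor}

\subsection{Divergence of the true gradient and sharpness}

\begin{thm}\label{thm:grad}
Assume (H1) and (H2).
\begin{enumerate}[label=(\roman*)]
\item For every task, $P\nabla J_\sigma\to\gradM$ uniformly on $\Omega$ as $\sigma\to0$.
\item For every task and every compact subset of $\Omega$ there is $C$ such that, on that subset, $\|\nabla V_\sigma(s^m,\cdot)\|\le C(1+\|\nabla J_\sigma\|)$ for all $m$ and $0<\sigma\le1$.
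\item For almost every task and every open ball $U\subset\Omega$, both $\sup_U\|(I-P)\nabla J_\sigma\|$ and $\sup_U\|\nabla^2J_\sigma\|$ tend to infinity as $\sigma\to0$.
\end{enumerate}
\end{thm}

\paragraph{Proof sketch.} A direction tangent to $\cM$ has a bounded effect on the noiseless trajectory, but can have an exponentially large effect on a noisy one. We cancel this effect by shifting the first noise variable, and then integrate by parts. The tangential derivative of the expected reward at time $t$ turns out to be $O(t^2)$, uniformly in $\sigma$. The full argument is in Appendix~\ref{app:grad}.

\subsection{Results interpretation and consequences}

By Theorem~\ref{thm:main}, a policy with collapsed $\sigma$ keeps learning along $p-M$ directions. Proposition~\ref{prop:leaves}(ii) describes what it loses. In a chaotic system, a tiny change of action can redirect the whole later trajectory. On $\cM(\phi_0)$, a tiny change of action has a tiny effect at all times. The policy can deform the trajectories it inherited, but cannot exchange them for different ones.

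Unlike the manifolds of~\cite{joudaki}, these pass through every point of $\Omega$, need no defect in the network, and become invariant only in the limit $\sigma\to0$. Theorem~\ref{thm:grad} connects them to the diagnostics of~\cite{grieco}. The gradient and sharpness of the true objective become unbounded, and the unbounded part of the gradient produces no motion in the limit. The scaling $\eta\propto\sigma^2$ stabilizes training and leaves the constraint in place.

The comparison between expansion and discounting in (H1) cannot be dropped.

\begin{prop}\label{prop:converse}
Replace (H1) and (H2) by $\gamma\Gamma<1$. Then for every task $J_0$ is $C^1$, and $\nabla J_\sigma\to\nabla J_0$ uniformly on $\Phi$. Every uniform limit of runs with $\delta_k\to0$ and $\sigma^k(0)\to0$ solves the unconstrained equation $\dot\phi=\nabla J_0(\phi)$ until it leaves $\Phi$.
\end{prop}

The proof is in Appendix~\ref{app:noise}. For $s_{t+1}=2s_t+a_t$ and policies of Lipschitz constant at most $l<1$, the constraint is present when $\gamma>1/(2-l)$ and absent when $\gamma<1/(2+l)$.

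\begin{rmrk}
We take a small $\sigma$ as given and do not prove that it collapses. Exploration is the only noise in the transitions, and the start distribution has finite support. Process noise or a continuous start distribution may smooth the return, and we make no claim in those cases. Nor do we claim that (H1) holds on the benchmarks of~\cite{grieco}.
\end{rmrk}

\section{TASK PERTURBATION IN A SOLVABLE SYSTEM}

Consider $s_{t+1}=\lambda s_t+a_t$ on $\R/\Z$, with $\lambda$ an integer and $s_0=0$. The policy mean is a constant $\phi\in\R$, and the reward for target $z$ is $\cos2\pi(s-z)$. Let $\sigma_k=\lambda^{1-k}/4$ for $k\ge1$, so that $\gamma^k=\gamma(4\sigma_k)^\alpha$. A \emph{$\sigma$-ascent} is a continuous path of any duration along which $J_\sigma$ does not decrease.

\begin{thm}\label{thm:reset}
There are absolute constants $\lambda_0$ and $C$ such that the following holds for all $\lambda\ge\lambda_0$, $\gamma\in[1/2,1)$, $k\ge1$, all targets and all initial parameters.
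\begin{enumerate}[label=(\roman*)]
\item A $\sigma_k$-ascent moves $\phi$ by at most $3\sigma_k$ and changes $J_0$ by at most $C\gamma^k/(1-\gamma)$.
\item For $j=1,\dots,k$ in turn, follow a $\sigma_j$-ascent to a local maximum of $J_{\sigma_j}$. The final parameter satisfies $J_0(\phi)\ge\sup J_0-C(\lambda^{-2}+\gamma^k)/(1-\gamma)$.
\end{enumerate}
\end{thm}

\paragraph{Proof sketch.} At noise level $\sigma_k$, the first two derivatives of $J_{\sigma_k}$ are dominated by the reward at time $k$. An ascent optimizes that reward and barely changes the earlier ones. The full argument is in Appendix~\ref{app:reset}.

\medskip
The parameter $\phi=0$ maximizes $J_0$ for $z=0$ and minimizes it for $z=1/2$. If the target switches from $0$ to $1/2$ when $\sigma=\sigma_k$ is small, monotone training stays close to the worst return forever. Resetting $\sigma$ to $1/4$ and annealing it brings the same policy close to the best return.

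\section{CONCLUSIONS}

For hyperbolic systems satisfying (H1) and (H2), with finitely many start states and under a rank condition, we identified the limit of policy gradient learning as exploration vanishes. For almost every task it is gradient flow with one conservation law per start state, and these laws are the same for all tasks. In this setting a small $\sigma$ alone causes LoP, even with exact gradients. The case of several unstable directions, and the case of more start states than parameters, are not covered by our limit theorem.

\begin{thebibliography}{99}\small
\bibitem{acj} R. Abeyaratne, C. Chu, R. D. James. Kinetics of materials with wiggly energies. \emph{Philosophical Magazine A} 73, 1996.
\bibitem{dohare} S. Dohare et al. Loss of plasticity in deep continual learning. \emph{Nature} 632, 2024.
\bibitem{grieco} A. V. Grieco, E. D'Elia, E. Caldarelli, R. Camoriano. Bridging exploration and loss of plasticity in on-policy reinforcement learning. arXiv:2610.36309, 2026.
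\bibitem{han} H. Han, H. Yang. Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. arXiv:2602.01460, 2026.
\bibitem{harder} H. Harder, S. Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.
\bibitem{joudaki} A. Joudaki et al. Barriers for learning in an evolving world: mathematical understanding of loss of plasticity. \emph{ICLR}, 2026.
\bibitem{kl} S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{kmy} J. Kaplan, J. Mallet-Paret, J. Yorke. The Lyapunov dimension of a nowhere differentiable attracting torus. \emph{Ergodic Theory and Dynamical Systems} 4, 1984.
\bibitem{kh} A. Katok, B. Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\bibitem{adam} D. Kingma, J. Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.
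\bibitem{menon} G. Menon. Gradient systems with wiggly energies and related averaging problems. \emph{Archive for Rational Mechanics and Analysis} 162, 2002.
\bibitem{parmas} P. Parmas, C. E. Rasmussen, J. Peters, K. Doya. PIPPS: flexible model-based policy search robust to the curse of chaos. \emph{ICML}, 2018.
\bibitem{ruelle} D. Ruelle. Differentiation of SRB states. \emph{Communications in Mathematical Physics} 187, 1997.
\bibitem{syc} T. Sauer, J. Yorke, M. Casdagli. Embedology. \emph{Journal of Statistical Physics} 65, 1991.
\bibitem{ppo} J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
\bibitem{sutton} R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NeurIPS}, 1999.
\bibitem{lss} Q. Wang, R. Hu, P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. \emph{Journal of Computational Physics} 267, 2014.
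\bibitem{fractal} T. Wang, S. Herbert, S. Gao. Fractal landscapes in policy optimization. \emph{NeurIPS}, 2023.
\bibitem{mollify} T. Wang, S. Herbert, S. Gao. Mollification effects of policy gradient methods. \emph{ICML}, 2024.
\end{thebibliography}

\appendix

\section{Useful results}

We assume (H1) throughout, except in the proof of Proposition~\ref{prop:converse} and in Appendix~\ref{app:reset}. By continuity it also holds on the closure $\bar\Phi$. We write $r_\phi(s)=r(s,\mu_\phi(s))$.

\subsection{Hyperbolic matrices}

Let $\cH$ be the set of matrices of norm at most $\Gamma$ that satisfy the inequalities of (H1). This set is convex, so $F_\phi(s')-F_\phi(s)=A(s'-s)$ for some $A\in\cH$. Given $A_0,A_1,\ldots\in\cH$, put $A_{i,j}=A_{j-1}\cdots A_i$ and $\omega_j=|A_{0,j}\ex|$.

\begin{lemma}\label{lem:cone}
\begin{enumerate}[label=(\alph*)]
\item If $e\in\cC$ and $A\in\cH$, then $(Ae)^x\ge\Lambda e^x$ and $\|(Ae)^y\|\le\nu e^x$. For $i\le j$ we have $\omega_j\ge\Lambda^{j-i}\omega_i$ and $|A_{i,j}|\le C\omega_j/\omega_i$. Under (H2), $(A_{1,j}b)^x\ge c\,\omega_j$ for $j\ge1$.
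\item If $e_{j+1}=A_je_j+u_j$ and $|u_j|\le\delta$ for $0\le j<t$, then
\[
\max_{j\le t}|e_j|\le\max\big(\|e_0^y\|,\ |e_t^x|,\ C\delta\big).
\]
For a bounded infinite sequence, the same bound holds without the term $|e^x_t|$.
\item If $\sup_j|u_j|<\infty$, the recursion has exactly one bounded solution with $e_0^y=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two inequalities follow directly from (H1). They give $A\cC\subset\cC$ and the growth of $\omega_j$. Next let $e^x=1$, $\|e^y\|\le\nu$ and $C'=2/(1-\nu)$. For $|v|\le1$, both vectors $C'e\pm v$ lie in $\cC$. The norm equals the $x$-coordinate on $\cC$, so
\[
2|A_{i,j}v|\le|A_{i,j}(C'e+v)|+|A_{i,j}(C'e-v)|=2C'|A_{i,j}e| .
\]
Taking $e=A_{0,i}\ex/\omega_i$ bounds $|A_{i,j}|$. Taking $i=2$ and $e$ proportional to $A_1b$ gives $(A_{1,j}b)^x\ge c|A_{2,j}|\ge c\,\omega_j/\Gamma^2$ for $j\ge2$. The case $j=1$ is immediate.

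(b) Let $S=\sup_j|e_j|$, and suppose that $S>\delta\max\{(\Lambda-1)^{-1},(1-\nu)^{-1}\}$. For $j<t$ we have $\|e^y_{j+1}\|\le\nu S+\delta$. Also $A_j^{xx}|e_j^x|\le(1+\|A_j^{xy}\|)S+\delta$, which gives
\[
|e_j^x|\le S-\big((\Lambda-1)S-\delta\big)/\Gamma .
\]
Both bounds are below $S$ by a fixed margin. Hence $S$ equals $\|e_0^y\|$ or, in the finite case, $|e^x_t|$.

(c) For each $t$, take $e_0^y=0$ and choose $e_0^x$ so that $e^x_t=0$. By (b), these solutions are uniformly bounded up to time $t$, and a subsequence converges to a bounded solution. Uniqueness follows from (b) with $\delta=0$.
\end{proof}

\subsection{Shadowing}\label{app:shadow}

Write $(s,\phi)\sim(s',\phi')$ if $\sup_t|F_\phi^t(s)-F_{\phi'}^t(s')|<\infty$. This is an equivalence relation. Along $s_t=F^t_\phi(s)$, let $Y_t(s,\phi)v$ be the solution from Lemma~\ref{lem:cone}(c) with $A_t=\partial_sF_\phi(s_t)$ and $u_t=\partial_\phi F_\phi(s_t)v$. The linear maps $Y_t$ are uniformly bounded. By uniqueness, each of them is continuous in $(s,\phi)$. Define $N(s,\phi)$ by $Y_0v=-\langle N,v\rangle\ex$. Then
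\begin{equation}\label{eq:split}
\partial_\phi s_t\,v=Y_tv+\langle N,v\rangle A_{0,t}\ex ,
\end{equation}
because both sides solve the same recursion and vanish at $t=0$. Also define the bounded continuous vector $G(s,\phi)$ by
\[
\langle G,v\rangle=\sum_t\gamma^t\big(\partial_sr_\phi(s_t)Y_tv+\partial_\phi r_\phi(s_t)v\big).
\]

\begin{lemma}\label{lem:shadow}
For all $s$ and $\phi,\phi'\in\Phi$ there is a unique $h\in\R$ such that $s'=s+h\ex$ satisfies $(s',\phi')\sim(s,\phi)$. It depends continuously on $(s,\phi,\phi')$. With $s'_t=F^t_{\phi'}(s')$ and $v=\phi'-\phi$, uniformly in $t$,
\begin{gather*}
|s'_t-s_t|\le C\|\mu_{\phi'}-\mu_\phi\|_\infty\le C\|v\|,\qquad |s'_t-s_t-Y_t(s,\phi)v|\le C\|v\|^2,\\
\|Y_t(s',\phi')-Y_t(s,\phi)\|\le C\|v\| .
\end{gather*}
Consequently $V_0(s',\phi')-V_0(s,\phi)=\langle G(s,\phi),v\rangle+O(\|v\|^2)$, and each of $V_0$, $N$ and $G$ differs by at most $C\|v\|$ between the two points.
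\end{lemma}

\begin{proof}
The $x$-coordinate of $F^t_{\phi'}(s+h\ex)$ has derivative at least $\Lambda^t$ in $h$. So some $h_t$ makes it equal to that of $s_t$. By Lemma~\ref{lem:cone}(b), the two trajectories then stay within $C\|\mu_{\phi'}-\mu_\phi\|_\infty$ up to time $t$. A limit point of $(h_t)$ gives $h$ and the first estimate. Uniqueness follows from Lemma~\ref{lem:cone}(b), and continuity follows from uniqueness and the uniform bound.

The sequences in the other two estimates are bounded and have zero $y$-component at time $0$. They solve the linear recursion with forcing $O(\|v\|^2)$ and $O(\|v\|)$, respectively. Lemma~\ref{lem:cone}(b) gives both bounds. The final assertions follow by summing over $t$ with weights $\gamma^t$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:leaves}}]
Set $N_m=N(s^m,\cdot)$. The first claim follows from~\eqref{eq:split}. The points $(s^m+\Delta_m(\phi)\ex,\phi)$, for $\phi\in\Phi$, are all equivalent. Lemma~\ref{lem:shadow} at $t=0$ therefore shows that $\Delta_m$ has the Lipschitz gradient $-N(s^m+\Delta_m(\phi)\ex,\phi)$. This equals $-N_m$ on $\cM(\phi_0)=\bigcap_m\{\Delta_m=0\}$, so the implicit function theorem gives (i). Lemma~\ref{lem:shadow} also gives (ii), and it gives (iii) with $\gradM=P\sum_mw_mG(s^m,\cdot)$.
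\end{proof}

\begin{lemma}\label{lem:rank}
Assume also (H2). If $M=1$ and some parameter is an additive bias of the first action coordinate, then $\Omega=\Phi$.

For general $M$, suppose that no $s^m_t(\phi)$ with $t\ge1$ is a start state in $\cS$. Then there are smooth $u_1,\dots,u_M\colon\cS\to\R^n$ and $\delta>0$, depending on the policy only through the function $\mu_\phi$, with the following property. If each $u_l$ is within $\delta$ in the supremum norm of some function $\partial_\phi\mu_\phi(\cdot)v$, then $\phi\in\Omega$.
\end{lemma}

\begin{proof}
The derivative of $s_t$ in the bias solves $e_{t+1}=A_te_t+b$ with $e_0=0$. It stays in $\cC$ and is unbounded, so $N_1\ne0$.

For continuous $u$, consider the solution of Lemma~\ref{lem:cone}(c) along trajectory $m$ with forcing $Bu(s^m_t)$, and let $\mathcal N_m(u)=-e_0^x$. This is a bounded linear functional, and $\langle N_m,v\rangle=\mathcal N_m(\partial_\phi\mu_\phi v)$. Let $u_l$ be a bump of height one at $s^l$ in the first action coordinate. As its support shrinks, the forcing converges termwise to $b\,\mathbf 1_{\{t=0,\,l=m\}}$. By the uniform bound and uniqueness, the matrix $(\mathcal N_m(u_l))$ converges to a diagonal matrix. Its diagonal entries are nonzero, since $A_{1,t}b$ is unbounded. So the matrix is invertible for small supports, and stays invertible under small perturbations of the $u_l$.
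\end{proof}

\subsection{Small-noise estimates}\label{app:noise}

For fixed $\sigma>0$, the likelihood-ratio formula shows that $\E\,r(s_t,a_t)$ is $C^2$ in $(\phi,\sigma)$, with derivatives growing at most polynomially in $t$. Hence $V_\sigma$ is $C^2$ in these variables and can be differentiated term by term.

\begin{lemma}\label{lem:noise}
Let $0\le\sigma\le1$. Then $|V_\sigma-V_0|\le C\sigma^\alpha$, and $V_\sigma$ is $\alpha$-H\"older in $(s,\phi)$ uniformly in $\sigma$. For $\sigma>0$,
\[
|\sigma\partial_\sigma V_\sigma|\le C\sigma^\alpha,\qquad\|\nabla V_\sigma\|\le C\sigma^{\alpha-1},\qquad\|\nabla^2V_\sigma\|\le C\sigma^{\alpha-2}.
\]
If $\|\phi'-\phi\|\le\sigma$, then $\|g_{\rm clip}(\phi';\phi)-\nabla J_\sigma(\phi)\|\le C\sigma^{\alpha-2}\|\phi'-\phi\|$.
\end{lemma}

\begin{proof}
Change $s$, $\phi$ or $\sigma$ by $\delta$, keeping the same $\xi_t$. The state and action at time $t$ change by at most $C\Gamma^t\delta$ in expectation. The first two claims follow from $\sum_t\gamma^t\min(1,\Gamma^t\delta)\le C\delta^\alpha$.

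The action value $r(s,a)+\gamma V_\sigma(f(s)+Ba,\phi)$ is therefore $\alpha$-H\"older in $a$, so $\E[\Adv^2\mid s]\le C\sigma^{2\alpha}$. By the policy gradient theorem~\cite{sutton}, a derivative $\partial V_\sigma$ in a policy parameter equals $(1-\gamma)^{-1}\E[\Adv\,\partial\log\pi]$. This gives the two first-order bounds.

Let $v=\phi'-\phi$ with $\|v\|\le\sigma$, and let $u=(\mu_{\phi'}(s)-\mu_\phi(s))/\sigma$. Then $\|u\|\le C\|v\|/\sigma\le C$ and $\rho=\exp(\langle u,\xi\rangle-\|u\|^2/2)$. Conditionally on $s$,
\[
\|\rho-1\|_{L^4}\le C\|u\|,\qquad\|\rho-1-\langle u,\xi\rangle\|_{L^2}\le C\|u\|^2 .
\]
Since $\E[\Adv\mid s]=0$, the function $\E[\rho\,\Adv\mid s]$ is $O(\sigma^{\alpha-1}\|v\|)$. It equals $\E[\Adv\,\langle\nabla\log\pi_\phi,v\rangle\mid s]+O(\sigma^{\alpha-2}\|v\|^2)$. By the performance difference identity~\cite{kl}, the change in $V_\sigma$ is $(1-\gamma)^{-1}$ times the mean of this function under the discounted state distribution of $\pi_{\phi'}$. That distribution is within $C\|v\|/\sigma$ in total variation of the one for $\pi_\phi$. So the change in $V_\sigma$ is $\langle\nabla V_\sigma,v\rangle+O(\sigma^{\alpha-2}\|v\|^2)$, which bounds the Hessian.

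Finally, $|\mathbf 1_{\mathcal U}\rho-1|\le|\rho-1|/\varepsilon$. Conditionally on $s$, we also have $\|\nabla\log\pi_{\phi'}\|_{L^4}\le C/\sigma$ and $\|\nabla\log\pi_{\phi'}-\nabla\log\pi_\phi\|_{L^2}\le C\|v\|/\sigma^2$. H\"older's inequality gives the last claim.
\end{proof}

\begin{lemma}\label{lem:ppo}
For small $\sigma$, exact PPO is a run with accuracy $C\sigma^\alpha$.
\end{lemma}

\begin{proof}
Let $g_0=\nabla J_\sigma(\phi_{old})$, and note that $2K\eta\|g_0\|\le C\sigma^{1+\alpha}\le\sigma$. By Lemma~\ref{lem:noise}, while $\|\phi-\phi_{old}\|\le2K\eta\|g_0\|$, both $g_{\rm clip}(\phi;\phi_{old})$ and $\nabla J_\sigma(\phi)$ are within $C\sigma^\alpha\|g_0\|$ of $g_0$. Each step then has length at most $2\eta\|g_0\|$, so the condition persists for all $K$ steps. This gives~\eqref{eq:run}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:converse}}]
For every noise sequence, $\|\nabla r(s_t,a_t)\|\le C(1+t)\max(1,\Gamma)^t$. This is summable against $\gamma^t$. For fixed $t$, the expected gradient converges uniformly to its noiseless value. Hence $\nabla J_\sigma\to\nabla J_0$ uniformly, and we may pass to the limit in the integrated form of~\eqref{eq:run}.
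\end{proof}

\section{PROOF OF THEOREM~\ref{thm:confine}}\label{app:confine}

For $\phi\in\bar\Phi$, a \emph{$t$-cell} is a segment parallel to $\ex$ whose image under $F^t_\phi$ has extent exactly $1$ in the $x$-coordinate. By Lemma~\ref{lem:cone}(a), its image at time $j\le t$ has diameter at most $\Lambda^{j-t}$. Since $\gamma\Lambda>1$, the oscillation of $V_0(\cdot,\phi)$ on a $t$-cell is at most $C\gamma^t$. We first prove the reverse inequality. This is the only place where tasks are excluded.

\begin{lemma}\label{lem:rough}
For almost every task there is $c>0$ such that, for all $\phi\in\bar\Phi$ and $t\ge0$, the oscillation of $V_0(\cdot,\phi)$ on every $t$-cell is at least $c\gamma^t$.
\end{lemma}

\begin{proof}
An \emph{arc} consists of $\phi\in\bar\Phi$ and continuous curves $z_j\colon[0,1]\to\cS$, for $j\in\Z$, with $z_{j+1}=F_\phi\circ z_j$. We require that the lifted increments $z_j(u')-z_j(u)$ lie in $\cC$ for $u<u'$, and that $z_0(u)-z_0(0)$ has $x$-coordinate $u$. Then $z_{-k}$ is $\Lambda^{-k}$-Lipschitz for $k\ge0$. The \emph{profile} of the arc is the convergent series
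\[
\Pi(u)=\sum_{j\in\Z}\gamma^j\big[r_\phi(z_j(u))-r_\phi(z_j(0))\big].
\]
Its random part is $\ell_u(g)=\sum_j\gamma^j[g(z_j(u))-g(z_j(0))]$, a continuous linear functional on $C^1(\cS)$. We show that almost surely no arc has zero profile.

\emph{Step 1: for each arc, the $\ell_u$ span an infinite-dimensional space.} Suppose that $\ell_{u_1},\dots,\ell_{u_l}$ span them all. Fix $\theta$ with $1/(\gamma\Lambda)<\theta<1$. On a short interval, $z_0$ is an isometry into $\cS$. By the Borel--Cantelli lemma, we can choose $u_*$ in this interval so that $z_*=z_0(u_*)$ is at distance at least $\theta^k$ from $z_{-k}(0)$ for all large $k$. We may also require that $z_*$ is none of the countably many points $z_j(0)$ and $z_j(u_i)$.

Let $g_\delta$ be a smooth bump with values in $[0,1]$ and Lipschitz constant $C/\delta$, equal to $1$ at $z_*$ and supported within distance $\delta$ of it. For large $k$, the term $j=-k$ of $\ell_u(g_\delta)$ vanishes unless $\delta\ge\theta^k-\Lambda^{-k}\ge\theta^k/2$. In that case it is at most $C(\gamma\Lambda\theta)^{-k}$ in absolute value. Dominated convergence gives
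\[
\lim_{\delta\to0}\ell_u(g_\delta)=\sum_j\gamma^j\,\mathbf 1\{z_j(u)=z_*\}.
\]
This is $0$ for each $u_i$ and at least $1$ for $u_*$, a contradiction.

The map $u\mapsto\ell_u(g)$ is continuous, so rational $u$ already span an infinite-dimensional space. Trigonometric polynomials are dense in $C^1(\cS)$, so every nonzero continuous functional of the random $g$ has positive variance. Thus, for every $l$, there are rationals $u_1,\dots,u_l$ for which the Gaussian vector $(\Pi(u_i))_{i\le l}$ is nondegenerate.

\emph{Step 2: nearby arcs have nearby profiles.} Take two arcs for which the pairs $(z_{-k}(0),\phi)$ are within $(\Gamma\Lambda)^{-k}$. Lift them to nearby curves at time $-k$ and iterate in $\R^d$. At time $0$, the points with $u=0$ are within $C\Lambda^{-k}$. By the normalization of arcs, so are the $x$-coordinates for every $u$. At time $-k$ the whole curves are within $C\Lambda^{-k}$. By Lemma~\ref{lem:cone}(b), the curves are within $C\Lambda^{-k}$ at all times $-k\le j\le0$. They are then within $C\Gamma^j\Lambda^{-k}$ for $j>0$.

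For $j<-k$, each increment in a profile is at most $C(1+\|g\|_{C^1})\Lambda^{j}$. Summing over the three ranges of $j$, the two profiles differ by at most
\[
C(1+\|g\|_{C^1})\,\vartheta^k,\qquad\vartheta=\max\{(\gamma\Lambda)^{-1},\Lambda^{-\alpha}\}<1 .
\]

\emph{Step 3: a union bound.} Choose $l$ with $\vartheta^l(\Gamma\Lambda)^{d+p}<1$. Fix rationals $u_1,\dots,u_l$ and an integer $Q\ge1$. Let $\mathcal A$ be the deterministic set of arcs for which $(\Pi(u_i))_i$ has covariance at least $I/Q$. Partition $\cS\times\bar\Phi$ into at most $C(\Gamma\Lambda)^{(d+p)k}$ sets of diameter at most $(\Gamma\Lambda)^{-k}$. For each set that contains the pair $(z_{-k}(0),\phi)$ of an arc in $\mathcal A$, select one such arc.

Suppose that $\|g\|_{C^1}\le Q$ and that some arc in $\mathcal A$ has zero profile. By Step~2, some selected arc has $|\Pi(u_i)|\le C_Q\vartheta^k$ for all $i$. The densities of these Gaussian vectors are uniformly bounded. So this event has probability at most $C_Q'(\Gamma\Lambda)^{(d+p)k}\vartheta^{lk}$, which tends to $0$. By Step~1, countably many choices of $(u_i)$ and $Q$ cover all arcs. Hence almost surely no arc has zero profile.

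\emph{Step 4: compactness.} Suppose there are $t_i\to\infty$ and $t_i$-cells, for parameters $\phi_i$, with oscillation $o(\gamma^{t_i})$. Parameterize each cell by $u\in[0,1]$, using the $x$-coordinate of its image at time $t_i$. Let $z^i_j$ be its image in $\cS$ at time $t_i+j$. By the Arzel\`a--Ascoli theorem, a subsequence converges to an arc. The increments of $\gamma^{-t_i}V_0$ along the cells converge to its profile, by dominated convergence. This profile is zero, a contradiction.

So the claim holds for all $t$ at least some $t_0$. For $t<t_0$, every $t$-cell contains a $t_0$-cell, and we decrease $c$.
\end{proof}

From now on the task satisfies Lemma~\ref{lem:rough}.

\begin{lemma}\label{lem:valley}
There is $c_1>0$ such that every $t$-cell, traversed in either direction, contains a point and a later point at which $V_0(\cdot,\phi)$ is lower by at least $c_1\gamma^t$.
\end{lemma}

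\begin{proof}
Let $\delta$ be the largest such drop. Split the cell into $\lfloor\Lambda^k\rfloor$ consecutive pieces, each containing a $(t+k)$-cell. On each piece, the final value is at least the maximum minus $\delta$, and the initial value is at most the minimum plus $\delta$. So $V_0$ increases across each piece by at least $c\gamma^{t+k}-2\delta$. Summing gives
\[
\lfloor\Lambda^k\rfloor(c\gamma^{t+k}-2\delta)\le C\gamma^t .
\]
Since $\gamma\Lambda>1$, we can fix $k$ with $\lfloor\Lambda^k\rfloor c\gamma^k\ge2C$. Then $\delta\ge c\gamma^{t+k}/4$.
\end{proof}

Fix $m$, and let $X_t(\phi)$ be the $x$-coordinate of $s^m_t(\phi)$.

\begin{lemma}\label{lem:cross}
There is $c_2>0$ with the following property. Let $\phi(u)$, $u\in[0,1]$, be a continuous path in $\Phi$ with $|X_t(\phi(1))-X_t(\phi(0))|\ge2$. Then either $\|\phi(u)-\phi(0)\|\ge c_2\gamma^t$ for some $u$, or $V_0(s^m,\phi(u''))\le V_0(s^m,\phi(u'))-c_2\gamma^t$ for some $u'<u''$.
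\end{lemma}

\begin{proof}
Suppose the first alternative fails. Define $h(u)$ by $(s^m+h(u)\ex,\phi(0))\sim(s^m,\phi(u))$. By Lemma~\ref{lem:shadow}, $h$ is continuous and $h(0)=0$. The trajectories and the values of these two points differ by at most $Cc_2\gamma^t$. If $Cc_2\le1$, the segment from $s^m$ to $s^m+h(1)\ex$ therefore contains a $t$-cell for $\phi(0)$.

Take the two points of Lemma~\ref{lem:valley}, ordered away from $s^m$. Let $u'<u''$ be the first times at which $s^m+h(u)\ex$ reaches them. Between these times $V_0(s^m,\phi(u))$ drops by at least $(c_1-2Cc_2)\gamma^t$. This is at least $c_2\gamma^t$ when $c_2$ is small.
\end{proof}

Now let $\phi(u)$, $u\in[0,1]$, be a path of length $L$ in $\Phi$. Let $W$ be a function with negative variation $D$ such that
\begin{equation}\label{eq:close}
\sup_u|W(u)-V_0(s^m,\phi(u))|\le c_2\gamma^t/4 .
\end{equation}
The path contains $\lfloor|X_t(\phi(1))-X_t(\phi(0))|/2\rfloor$ consecutive pieces, along each of which $X_t$ changes by $2$. By Lemma~\ref{lem:cross}, each piece has length at least $c_2\gamma^t$ or contributes at least $c_2\gamma^t/2$ to $D$. Hence
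\begin{equation}\label{eq:count}
|X_t(\phi(1))-X_t(\phi(0))|\le2+C(L+D)\gamma^{-t}.
\end{equation}
On the other hand, the trajectories of $F_\phi$ from $s^m$ and from $s^m+\Delta_m(\phi)\ex$ differ at time $t$ by at least $\Lambda^t|\Delta_m(\phi)|$ in the $x$-coordinate. The second one stays within $C$ of $s^m_t(\phi_0)$. Thus
\begin{equation}\label{eq:offset}
\Lambda^t|\Delta_m(\phi)|\le|X_t(\phi)-X_t(\phi_0)|+C .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:confine}}]
Interpolate the $\phi_j$ linearly, and let $W$ interpolate the values $V_\sigma(s^m,\phi_j)$ linearly. The negative variation of $W$ is $D_m$. By Lemma~\ref{lem:noise}, $W$ is within $C_2\sigma^\alpha$ of $V_0$ along the path, for some $C_2$.

Let $t\ge0$ be the largest integer with $c_2\gamma^t\ge4C_2\sigma^\alpha$. Then $\gamma^t$ is comparable to $\sigma^\alpha$, and $\Lambda^{-t}=(\gamma^t)^\kappa$. Inequalities~\eqref{eq:count} and~\eqref{eq:offset} give the first bound in~\eqref{eq:confine}.

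Next let $t\ge0$ be the largest integer with $c_2\gamma^t\ge4(C_2\sigma^\alpha+R+D_m)$. Both alternatives of Lemma~\ref{lem:cross} fail, so $|X_t(\phi_k)-X_t(\phi_0)|<2$. Then~\eqref{eq:offset} gives the second bound.

If no such $t$ exists in either case, the corresponding right-hand side of~\eqref{eq:confine} is bounded below. The claim then follows from the boundedness of $\Delta_m$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:adam}}]
Since $\Delta_1$ is bounded, we may assume that $\sigma$ is small. Let $g_j$ be the gradients given to Adam. Its moments $\hat m_k$ and $\hat v_k$ are weighted averages of the $g_j$ and of their coordinatewise squares. The weight of step $j$ is at most $\beta_1^{k-j}$ in $\hat m_k$, and at least $(1-\beta_2)\beta_2^{k-j}$ in $\hat v_k$. As $\beta_1^2<\beta_2$, Cauchy--Schwarz gives $|\hat m_k|\le C\sqrt{\hat v_k}$ in each coordinate. So every step has length at most $C\sigma^2$.

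By Lemma~\ref{lem:noise}, $\|g_j-\nabla J_\sigma(\phi)\|\le C(1+k-j)$ for all $\phi$ on the segment $[\phi_k,\phi_{k+1}]$. Averaging gives $\|\hat m_k-\nabla J_\sigma(\phi)\|\le C$ on this segment. Since $\langle\hat m_k,\phi_{k+1}-\phi_k\rangle\ge0$, the step lowers $J_\sigma$ by at most $C\|\phi_{k+1}-\phi_k\|$. Thus $D_1\le CL$, and Theorem~\ref{thm:confine} applies.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:grad}}\label{app:grad}

\begin{lemma}\label{lem:tangent}
Assume also (H2). Let $s_0=s$, $\phi\in\Phi$, $\|v\|\le1$ and $\langle N(s,\phi),v\rangle=0$. Write $\partial_v$ for the derivative in $\phi$ along $v$. Then for all $t\ge0$ and $0<\sigma\le1$,
\[
|\partial_v\,\E\,r(s_t,a_t)|\le C(1+t)^2 .
\]
\end{lemma}

\begin{proof}
The case $t=0$ is clear, so let $t\ge1$. Regard the trajectory as a function of $\phi$ and of $\zeta=(\sigma\xi_0,\dots,\sigma\xi_t)$, so that $s_{j+1}=F_\phi(s_j)+B\zeta_j$. Let $r_t=r(s_t,a_t)$, and let $X$ be the $x$-coordinate of $s_t$. Write $\partial$ for the derivative in any one coordinate of $\zeta$, and $\partial_*$ for the derivative in the first coordinate $\zeta_*$ of $\zeta_0$.

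For every $\zeta$, the matrices $A_j=\partial_sF_\phi(s_j)$ lie in $\cH$. Since $\partial_*s_j=A_{1,j}b$ for $j\ge1$, Lemma~\ref{lem:cone}(a) gives
\[
|\partial s_j|+|\partial_vs_j|\le C\omega_j,\qquad c\,\omega_t\le\partial_*X\le C\omega_t .
\]

\emph{Step 1: cancel the unstable part.} Put $q=\partial_vX/\partial_*X$, so that $|q|\le C$, and let $Z=\partial_v-q\,\partial_*$. The sequence $Zs_j$ solves the linear recursion with bounded forcing. Moreover $Zs_0=0$ and $(Zs_t)^x=0$. By Lemma~\ref{lem:cone}(b),
\begin{equation}\label{eq:Z}
\max_{j\le t}|Zs_j|\le C,\qquad\text{and hence}\qquad|Zr_t|\le C .
\end{equation}

\emph{Step 2: the coefficient $q$ varies slowly.} Let $Z'$ be the derivative along any constant direction in $(\zeta,\phi)$. Differentiating the dynamics twice gives
\[
\partial Z's_{j+1}=A_j\,\partial Z's_j+O\big(|\partial s_j|\,(|Z's_j|+\|Z'\phi\|)\big).
\]
Since $|A_{j+1,t}|\,|\partial s_j|\le C\omega_t$, we obtain
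\[
|\partial Z'X|\le C\omega_t\sum_{j<t}\big(|Z's_j|+\|Z'\phi\|\big).
\]
First take $Z'=Z$, with $q$ frozen at the point considered, and use~\eqref{eq:Z}. Then take $Z'=\partial_*$, and use $\sum_{j<t}\omega_j\le C\omega_t$. The two choices give
\begin{equation}\label{eq:q}
|\partial q|=\frac{|\partial\partial_vX-q\,\partial\partial_*X|}{\partial_*X}\le Ct,\qquad\Big|\partial\frac1{\partial_*X}\Big|\le C .
\end{equation}

\emph{Step 3: use tangency.} Let $\bar\omega$ be the value of $\partial_*X$ at $\zeta=0$. By~\eqref{eq:split} and the hypothesis on $v$, we have $|\partial_vX|\le C$ at $\zeta=0$. Hence $|q(0)|\le C/\bar\omega$. We claim that
\[
|r_t(\zeta)-r_t(0)|\le C\bar\omega\|\zeta\|_1 .
\]
If $\|\zeta\|_1\le c/\bar\omega$ with $c$ small, the second bound in~\eqref{eq:q} gives $\partial_*X\le2\bar\omega$ on the segment $[0,\zeta]$. Then $|\partial r_t|\le C\bar\omega$ on this segment, which proves the claim. Otherwise the claim follows from the boundedness of $r$.

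By~\eqref{eq:q}, $|q(\zeta)|\le|q(0)|+Ct\|\zeta\|_1$. We use the claim for the first term and the boundedness of $r$ for the second, and get
\begin{equation}\label{eq:prod}
|q(\zeta)|\,|r_t(\zeta)-r_t(0)|\le Ct\|\zeta\|_1 .
\end{equation}

\emph{Step 4: integrate by parts.} For fixed $t$, the functions $r_t$ and $q$ and their first derivatives in $\zeta$ are bounded, and so is $\partial_vr_t$. Gaussian integration by parts in $\zeta_*$ gives
\[
\partial_v\E\,r_t=\E[Zr_t]+\E[q\,\partial_*r_t]=\E[Zr_t]+\E\Big[\big(r_t(\zeta)-r_t(0)\big)\Big(\frac{q\,\zeta_*}{\sigma^2}-\partial_*q\Big)\Big].
\]
We have $\E[\|\zeta\|_1|\zeta_*|]\le Ct\sigma^2$. The lemma now follows from~\eqref{eq:Z}, \eqref{eq:q} and~\eqref{eq:prod}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:grad}}]
(i) For fixed $t$, $\nabla\E\,r_t$ converges to its noiseless value uniformly in $\phi$. Let $v$ be a unit vector orthogonal to all $N_m(\phi)$. By~\eqref{eq:split}, the discounted sum of the noiseless derivatives along $v$ from $s^m$ is $\langle G(s^m,\phi),v\rangle$. Lemma~\ref{lem:tangent} bounds the tail of this series uniformly in $\sigma$, $\phi$ and $v$. This proves (i).

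(ii) By Lemma~\ref{lem:tangent}, $\nabla V_\sigma(s^m,\cdot)=\theta_mN_m+O(1)$ for some scalars $\theta_m$. Hence $\nabla J_\sigma=\sum_mw_m\theta_mN_m+O(1)$. On a compact subset of $\Omega$, the Gram matrix of the $N_m$ is uniformly invertible. So $|\theta_m|\le C(1+\|\nabla J_\sigma\|)$.

(iii) Suppose that one of the two suprema is bounded along a sequence $\sigma\to0$. Then $\nabla J_\sigma$ is bounded along this sequence on a smaller closed ball. This follows from (i) in the first case, and from Taylor's formula and the boundedness of $J_\sigma$ in the second. By (ii), each $V_0(s^m,\cdot)$ is Lipschitz on that ball.

Let $\phi_0$ be its center. Apply~\eqref{eq:count} and~\eqref{eq:offset} to segments from $\phi_0$, with $W=V_0$, and let $t\to\infty$. Since $\gamma\Lambda>1$, the whole ball lies in $\cM(\phi_0)$. This contradicts Proposition~\ref{prop:leaves}(i).
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:main}}\label{app:main}

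\begin{proof}
Choose $R>0$ so that the closed $R$-neighborhood of $\bar\phi([0,T])$ lies in $\Omega$. Let $T_k$ be the first time at which $\|\phi^k-\bar\phi\|\ge R$, or $T$ if there is none. Keep $\phi^k$ constant after $T_k$. Up to time $T_k$ we have $\sigma^k\le e^{C_0T}\sigma^k(0)\to0$. We omit the index $k$ in estimates that hold for all large $k$.

\emph{Step 1: bounded variation for each start state.} By~\eqref{eq:run} and Lemma~\ref{lem:noise},
\[
\frac{d}{d\tau}J_{\sigma(\tau)}(\phi(\tau))\ge\tfrac12\|\nabla J_\sigma\|^2-C .
\]
Since $J_\sigma$ is bounded, this yields
\begin{equation}\label{eq:energy}
\int_0^{T_k}\big(\|\nabla J_\sigma\|^2+\|\dot\phi\|^2\big)\,d\tau\le C .
\end{equation}
Let $W_m(\tau)=V_{\sigma(\tau)}(s^m,\phi(\tau))$. Theorem~\ref{thm:grad}(ii) and Lemma~\ref{lem:noise} give $|\dot W_m|\le C(1+\|\nabla J_\sigma\|)^2$. So the length of the path and the total variation of each $W_m$ are bounded uniformly in $k$.

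\emph{Step 2: the limit stays on the manifold.} By~\eqref{eq:energy}, every subsequence has a further subsequence along which $T_k\to T_*$, $\phi^k\to\phi^*$ uniformly, and $\dot\phi^k\to\dot\phi^*$ weakly in $L^2$. Fix $m$ and $t$. By Lemma~\ref{lem:noise}, $W_m$ satisfies~\eqref{eq:close} for large $k$. Passing to the limit in~\eqref{eq:count} gives
\[
|X_t(\phi^*(\tau))-X_t(\phi_0)|\le2+C\gamma^{-t}\qquad\text{for all }\tau\le T_* .
\]
By~\eqref{eq:offset}, $|\Delta_m(\phi^*(\tau))|\le C(\gamma\Lambda)^{-t}$. Letting $t\to\infty$ shows that $\phi^*(\tau)\in\cM(\phi_0)$. In particular, $P(\phi^*)\dot\phi^*=\dot\phi^*$ almost everywhere.

\emph{Step 3: identify the velocity.} Work on $[0,T']$ with $T'<T_*$. By~\eqref{eq:run} and~\eqref{eq:energy}, $\dot\phi^k-\nabla J_{\sigma^k}(\phi^k)\to0$ in $L^2$. Theorem~\ref{thm:grad}(i) and the continuity of $\gradM$ then give
\[
P(\phi^k)\dot\phi^k\to\gradM(\phi^*)\quad\text{in }L^2 .
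\]
Since $P(\phi^k)\to P(\phi^*)$ uniformly, the same sequence converges weakly to $P(\phi^*)\dot\phi^*=\dot\phi^*$. So $\phi^*$ solves~\eqref{eq:limit} on $\cM(\phi_0)\cap\Omega$. By Proposition~\ref{prop:leaves}(iii) and Gr\"onwall's inequality, $\phi^*=\bar\phi$ on $[0,T_*]$.

If $T_k<T$ infinitely often along the subsequence, then $\|\phi^*(T_*)-\bar\phi(T_*)\|=R$, a contradiction. Hence $T_k=T$ eventually and $\phi^*=\bar\phi$ on $[0,T]$. The original subsequence was arbitrary, so the whole sequence converges.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:reset}}\label{app:reset}

\begin{proof}
All constants in this proof are absolute. The lifted state $s_t$ is Gaussian with mean $n_t\phi$ and variance $\sigma^2v_t$, where $n_t=(\lambda^t-1)/(\lambda-1)$ and $v_t=(\lambda^{2t}-1)/(\lambda^2-1)$. Hence
\[
J_{\sigma_k}(\phi)=\cos2\pi z+\sum_{t\ge1}c_t\cos2\pi(n_t\phi-z),\qquad c_t=\gamma^te^{-2\pi^2\sigma_k^2v_t}.
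\]
Since $\sigma_k^2v_k\le1/12$, we have $c_k\ge\gamma^k/6$. Since $\sigma_k^2v_{k+j}\ge\lambda^{2j}/16$, we have $c_{k+j}\le\gamma^ke^{-\lambda^{2j}}$. Also $\lambda\le n_{t+1}/n_t\le2\lambda$ for $t\ge1$.

In the variable $\theta=2\pi(n_k\phi-z)$, write $J_{\sigma_k}=\cos2\pi z+c_k(\cos\theta+\Psi(\theta))$. For $\lambda\ge\lambda_0$,
\[
\max(|\Psi'|,|\Psi''|)\le6\sum_{j\ge1}\Big[(2/\lambda)^j+(2\lambda)^{2j}e^{-\lambda^{2j}}\Big]\le\frac C\lambda\le\frac14 .
\]
So $J_{\sigma_k}$ has exactly one critical point within $\pi/6$ of each multiple of $\pi$, and no others. These points are nondegenerate and alternate between maxima and minima. The maxima lie within $C/\lambda$ of $2\pi\Z$. An ascent stays between two adjacent critical points, so it moves $\phi$ by at most $2/(3n_k)\le3\sigma_k$. The resulting change of $J_0$ is at most
\[
C\sum_{t\le k}\gamma^t\lambda^{t-k}+2\sum_{t>k}\gamma^t\le\frac{C\gamma^k}{1-\gamma},
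\]
which proves (i).

For (ii), stage $j$ ends with $n_j\phi-z$ within $C/\lambda$ of an integer. The later stages move $\phi$ by at most $\sum_{i>j}2/(3n_i)\le C/(\lambda n_j)$. So the final noiseless trajectory earns at least $1-C/\lambda^2$ at each time $1\le j\le k$. The reward at time $0$ does not depend on $\phi$, and all rewards lie in $[-1,1]$. This proves (ii).
\end{proof}

\end{document}
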